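\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\spn}{span}

\title{Factorially Many Kinks of the Loss along Lines in Wide Rectifier Networks, but Not in Narrow Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Along a line in parameter space, the training loss of a rectifier network is smooth except at finitely many kinks. With $n$ samples and $L$ hidden layers of width $w$, a count of polynomial degrees allows $n\,L!\,(w+1)^L$ kinks, whereas a line in input space crosses at most $(w+1)^L$ linear regions. We show that a power of the factorial is necessary. For every training set with distinct inputs and all sufficiently large widths, there is an open set of lines along which the loss has at least $n\,(L!)^{1/2-o(1)}w^L$ kinks and $(L!)^{1/2-o(1)}w^L$ basins. At a fixed large width, the largest number of kinks grows by a factor of order at least $w(\log w)^{1/5}$ per layer, which is superlinear in the number of units of the layer. The construction attaches polynomials to the vertices of a cube in such a way that the difference along each edge oscillates in a window of its own. A simpler example, which folds a conic, has growth factor $2w-O(1)$ with only two moving layers, and its constant $2$ is optimal. In the other direction, a Wronskian argument bounds the number of kinks by $n\,(Cw^2\log L)^L$, so no power of the factorial survives when $w=L^{o(1)}$.
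\end{abstract}

\section{Introduction}
\label{sec:intro}

A common way to inspect the loss of a deep network is to restrict it to a line in parameter space \cite{goodfellow,li}. For rectifier networks, Gerek \cite[Proposition~3.1 and Theorem~3.3]{gerek} proves that this restriction has finitely many kinks on a bounded interval, and that under a coprimality condition each kink on almost every line is due to one sample. The measurements reported there show one basin per slice and a number of kinks proportional to the sample size. This leaves open how far ``finitely many'' can be improved, and how many basins the kinks can produce.

Two answers are plausible. A line in parameter space might behave like a line in input space, on which a layer of $w$ units multiplies the number of pieces by at most $w+1$. Alternatively, since the pre-activations of layer $l$ are piecewise polynomials of degree $l$ along a parameter line, that layer might multiply the number of pieces by about $lw$, which would give a factor $L!$ after $L$ layers. The second count looks wasteful. It asks for oscillation within exponentially many short intervals, while only polynomially many parameters can be adjusted.

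We prove that the second count is nevertheless correct for wide networks, up to the exponent of the factorial. We also prove that the factorial disappears when the width is small compared with the depth.

\subsection{Main results}
\label{sec:results}

Fix a training set with $n$ distinct inputs, and let $N(w,L)$ be the largest number of kinks of the loss along a line, for $L$ hidden layers of width $w$. Corollary~\ref{cor:main}, Proposition~\ref{prop:degree} and Theorem~\ref{thm:narrow} give absolute constants $c,C>0$ such that, for all $w,L\ge C$,
\begin{equation}
n\Bigl(c\,w\min\bigl\{\sqrt{L/\log L},\,(\log w)^{1/5}\bigr\}\Bigr)^{L}
\;\le\;N(w,L)\;\le\;
n\Bigl(C\,w\min\bigl\{L,\,w\log L\bigr\}\Bigr)^{L}.
\label{eq:main}
\end{equation}
The lower bound is the main result. It holds on an open set of lines, so it cannot be avoided by discarding a set of lines of measure zero. The same expression without the factor $n$ bounds from below the number of basins on these lines.

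If we write $N(w,L)=n\,w^L(L!)^{\alpha}$ and let $L\to\infty$, then \eqref{eq:main} gives
\begin{equation*}
\tfrac12-o(1)\le\alpha\le1+o(1)\quad\text{when }\log w\ge L^{5/2},
\qquad
\alpha\le o(1)\quad\text{when }w=L^{o(1)} .
\end{equation*}
At a fixed large width, it gives $\liminf_{L\to\infty}N(w,L)^{1/L}\ge c\,w(\log w)^{1/5}$. In particular, no bound of the form $n(Cw)^L$ holds, whatever the constant.

Only a few layers need to move. In Theorem~\ref{thm:wide}, fewer than $4r^2$ layers depend on the position on the line, and every layer beyond the first $4r^2$ multiplies the count by at least $rw/48$. This requires a very large width. Proposition~\ref{prop:conic} shows that the growth factor $w+1$ of input lines is already exceeded at every width $w\ge13$, with two moving layers.

\subsection{Related work and notation}
\label{sec:related}

The closest earlier work is of two kinds. The first counts linear regions in input space. Folding gives exponentially many regions \cite{montufar,telgarsky,arora}, and for a one-dimensional input the maximum is exactly $(w+1)^L$ \cite{serra}. These constructions transfer to parameter lines by moving the biases of the first layer, and we know of no earlier parameter line with more than $n(w+1)^L$ kinks. The second kind partitions parameter space layer by layer in order to bound the VC dimension \cite{bmm,bhlm}. Proposition~\ref{prop:degree} is that argument on a line, and the lower bound in \eqref{eq:main} shows that its dependence on the degree cannot be removed. Enumerating all activation patterns instead, as in \cite{gj}, gives a factor $2^w$ per layer, which excludes a power of $L!$ only for $w=o(\log L)$. Loss surfaces are also known to have exponentially many local minima as the dimension grows \cite{auer}, and to contain any low-dimensional pattern once the network is large enough \cite{czarnecki}. Neither result gives the count on a line at a prescribed width and depth.

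Several of our tools are borrowed. Reading the digits of a real number in successive layers is the bit extraction of \cite{bmm,bhlm}. Folding a disc by reflections appears in \cite{btn,amrami}, and we add a projective stretch between the folds. Writing a polynomial as a sum of ridge functions is classical \cite{pinkus}. Recovering an item as the difference of two table entries whose indices differ in one bit is the idea of the basic two-server scheme for private information retrieval \cite{chor}. The bound on zeros through Wronskians goes back to P\'olya \cite{polya}, and we use it in the manner of Koiran, Portier and Tavenas \cite{kpt}.

Logarithms have base two, and $u_+=\max(u,0)$. The network $F(x;\theta)$ is fully connected, with biases, $L$ hidden layers of $w$ rectified units and an affine final layer with $K\ge2$ logits. For samples $(x_i,y_i)$ and softmax cross-entropy $\ell$, the loss along the line $(\theta_0,\delta)$ is
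\begin{equation*}
f(t)=\frac1n\sum_{i=1}^n\ell\bigl(F(x_i;\theta_0+t\delta),y_i\bigr).
\end{equation*}
A layer moves if $\delta$ has a nonzero entry among its weights and biases, and it is fixed otherwise. A kink is a point at which $f$ is not differentiable. A basin is a compact interval on which $f$ takes a value below its values at both endpoints, and we count pairwise disjoint basins. Section~\ref{sec:count} reduces the problem to counting sign changes, Section~\ref{sec:wide} proves the lower bound, and Section~\ref{sec:narrow} proves the upper bound for narrow networks.

\section{Counting kinks along a line}
\label{sec:count}

This section describes the pre-activations of one sample as functions of $t$ and shows how one oscillating function produces kinks and basins for a whole training set.

\subsection{Chains and the degree count}
\label{sec:chains}

\begin{definition}[Chains]\label{def:chain}
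A chain of width $w$ and depth $k$ consists of functions $q_{l,j}\in E_{l-1}$ of the real variable $t$, for $1\le l\le k$ and $1\le j\le w$, where $E_0=H_0=\spn\{1,t\}$ and
\begin{equation*}
H_l=\spn\bigl\{1,(q_{l,1})_+,\dots,(q_{l,w})_+\bigr\},\qquad E_l=H_l+tH_l\qquad(l\ge1).
\end{equation*}
A layer $l\ge2$ of the chain is fixed if all $q_{l,j}$ lie in $H_{l-1}$.
\end{definition}

The weights and biases are affine in $t$, so the pre-activations of any sample along any line form a chain. Conversely, every chain is realized along some line by a network whose first-layer weights are zero, and its fixed layers are realized by fixed layers of the network. A cut of depth $k$ is a finite set $X\subset\R$ such that, on each component of $\R\setminus X$, every $q_{l,j}$ with $l\le k$ is a polynomial that either has no zero or vanishes identically. We write $p_k$ for the least number of components of the complement of such a cut, with $p_0=1$.

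\begin{proposition}[The degree count]\label{prop:degree}
Every chain has a cut. If at most $d$ hidden layers move along a line, then $f$ has at most $n\prod_{l=1}^L\bigl(w\min\{l,d\}+1\bigr)$ kinks. In particular, $N(w,L)\le n\,L!\,(w+1)^L$.
\end{proposition}

\begin{proof}
On each component left by a cut of depth $l-1$, the $w$ pre-activations of layer $l$ are polynomials. Their degree is at most $\min\{l,d\}$, because a moving layer raises the degree by at most one and a fixed layer does not raise it. Adding the zeros of those that do not vanish identically gives $p_l\le(w\min\{l,d\}+1)p_{l-1}$. The loss is smooth outside the union of the cuts of depth $L$ of the $n$ samples.
\end{proof}

\subsection{From sign changes to kinks and basins}
\label{sec:transfer}

We say that a function has $Z$ sign changes if it takes nonzero values of alternating signs at some points $t_0<\dots<t_Z$.

\begin{proposition}[Sign changes produce kinks and basins]\label{prop:transfer}
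Let $w\ge3$ and $L\ge2$, and let the $n$ inputs be distinct. Suppose that a chain of width $w-1$ and depth $L-1$ has a function $g\in H_{L-1}$ with $Z$ sign changes. Then, for all $(\theta_0,\delta)$ in a nonempty open set, $f$ has at least $nwZ$ kinks and at least $\lfloor(w-1)/2\rfloor Z$ basins. On one of these lines, the fixed layers of the chain, the last hidden layer and the final layer are all fixed.
\end{proposition}

\begin{proof}
Let $g$ alternate in sign at $t_0<\dots<t_Z$, and let $X$ be a cut of depth $L-1$. Since $g$ has finitely many polynomial pieces, it has finitely many critical values outside $X$. Choose $c_1<\dots<c_w$, smaller in absolute value than every $|g(t_m)|$, that avoid these critical values and the set $g(X)$. For each $m\ge1$ and each $j$, there is a point $t_{mj}\in(t_{m-1},t_m)$ with $g(t_{mj})=c_j$. These $wZ$ points are distinct, lie outside $X$ and satisfy $g'(t_{mj})\ne0$.

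Choose an affine function of the input with distinct positive values $\pi_1,\dots,\pi_n$ on the samples. In each of the first $L-1$ layers, let $w-1$ units realize the chain and let the remaining unit carry $\pi_i$. Give the last hidden layer the pre-activations $g+\varepsilon\pi_i-c_j$, and put
\begin{equation*}
\Lambda(u)=(u-c_1)_++2\sum_{j=2}^w(-1)^{j-1}(u-c_j)_+ ,
\end{equation*}
whose successive slopes are $0,1,-1,1,\dots$. Choose a class $k_0$ that is not the label of every sample. Let its logit be $\beta+\Lambda(g+\varepsilon\pi_i)$, and let the other logits be zero. The derivative of the loss of sample $i$ with respect to this logit is $p-\mathbf 1[y_i=k_0]\ne0$, where $p\in(0,1)$ is the softmax probability of $k_0$.

At $\varepsilon=0$, all samples have the same logits. We take $\beta$ so large that $p>1-1/n$ on $[t_0,t_Z]$, which makes $f$ a strictly increasing function of $\Lambda\circ g$ there. Hence $f$ has a strict local minimum at $t_{mj}$ for every odd $j\ge3$. This gives the basins, and they persist under small changes of $\varepsilon$, $\theta_0$ and $\delta$, because they are defined by finitely many strict inequalities.

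Now fix a sufficiently small $\varepsilon>0$. Near each $t_{mj}$, the equations $g+\varepsilon\pi_i=c_j$ have $n$ distinct solutions, one for each $i$. Surround these $nwZ$ points by disjoint compact intervals. If the interval $J$ around such a point $t^\ast$ is short enough, then $g'\ne0$ on $J$, and every pre-activation of every sample, except $g+\varepsilon\pi_i-c_j$, is a polynomial on $J$ that has no zero or vanishes identically. By the chain rule, $f'$ jumps at $t^\ast$ by a nonzero multiple of $(p-\mathbf 1[y_i=k_0])\,g'(t^\ast)$, so $t^\ast$ is a kink.

It remains to see that this kink persists. Give functions on $J$ the norm $\sup|u|+\operatorname{Lip}(u)$. Rectification is continuous in this norm at a function without zeros and at the zero function. By induction over the layers, all pre-activations, and all outputs of units other than the switching one, are therefore continuous in this norm as functions of $(\theta_0,\delta)$ at the constructed line. On a nearby line, the switching pre-activation is still strictly monotone on $J$ and has a zero close to $t^\ast$. The two one-sided derivatives of the loss at this zero are close to $f'(t^{\ast-})$ and $f'(t^{\ast+})$, so they are different.
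\end{proof}

At $\varepsilon=0$, the slope of the loss reverses at each $t_{mj}$ with $j\ge2$. For small $\varepsilon>0$, the same reversal is divided among $n$ neighbouring kinks, each of which belongs to one sample. Kinks of the single-sample type studied in \cite{gerek} can thus add up to many separate basins.

\subsection{Two moving layers}
\label{sec:conic}

Two moving layers turn a line into a conic, and a hyperplane can meet a conic twice. The next example keeps this advantage in every later layer.

\begin{proposition}[Folding a conic]\label{prop:conic}
For $w\ge5$ and $k\ge2$, there is a chain of width $w$ and depth $k$, fixed after its first two layers, in which some $g\in H_k$ has $(2w-9)^{k-1}$ sign changes.
\end{proposition}

\begin{proof}
Let $m$ be the even number among $w-4$ and $w-3$. Let $\mathcal C$ be the cone of all $\gamma\in\R^3$ with $\gamma_0=(\gamma_1^2+\gamma_2^2)^{1/2}>0$, and call the point $(\gamma_1,\gamma_2)/\gamma_0$ of the unit circle the direction of $\gamma$. An arc means a closed arc with two distinct endpoints. The linear maps that preserve $\mathcal C$ act on directions as the M\"obius transformations of the circle, so they carry any arc to any other.

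For each $l\ge1$, we construct a curve $\gamma(t)$ with coordinates in $E_l$, and in $H_l$ if $l\ge2$, together with an arc and $(2m-1)^{l-1}$ compact intervals with disjoint interiors. On each interval, $\gamma$ lies in $\mathcal C$ and its direction runs once through the arc. For $l=1$, take $q_{1,1}=t$ and $\gamma=(1+t\,t_+,\,1-t\,t_+,\,2t)$ on $[0,1]$.

For the next layer, divide the plane into $2m$ equal sectors by $m$ lines through the origin, with normals $\nu_1,\dots,\nu_m$. After a linear map, we may assume that the arc spans exactly $2m-1$ of the sectors. Let $\Phi:\R^2\to\R^2$ fold the plane onto one sector by the group of reflections in these lines. The map $\Phi$ is continuous, and it is a linear isometry on each sector. It is even, because $m$ is even and the group therefore contains $-I$. Hence the gradient of each coordinate of $\Phi$ jumps by the same multiple of $\nu_j$ across both halves of the $j$-th line. It follows that $\Phi$ is a linear map plus a combination of the functions $\langle\nu_j,\cdot\rangle_+$ with vector coefficients.

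Use $m$ units for $\langle\nu_j,(\gamma_1,\gamma_2)\rangle$ and three units for $\gamma_0$, $\gamma_0+\gamma_1$ and $\gamma_0+\gamma_2$, which are non-negative on $\mathcal C$. On our intervals, the coordinates of the new curve $(\gamma_0,\Phi(\gamma_1,\gamma_2))$ then agree with elements of $H_{l+1}$. The new curve lies in $\mathcal C$, and each interval splits into $2m-1$ intervals on which its direction runs through the arc of one sector. This completes the induction. A linear form with opposite signs on the two rays over the ends of the last arc gives $g$, and $2m-1\ge2w-9$.
\end{proof}

By Propositions~\ref{prop:degree}, \ref{prop:transfer} and~\ref{prop:conic}, for $w\ge6$ and $L\ge3$ the largest number of kinks with two moving layers lies between $nw(2w-11)^{L-2}$ and $n(2w+1)^L$. The growth factor per layer is thus $2w+O(1)$, against at most $w+1$ with one moving layer.

\section{Wide networks}
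\label{sec:wide}

The conic example relies on reflections that map the curve to itself. To gain an unbounded factor, we replace this symmetry by interpolation. The construction works on a finite set $T$ of values of $t$, whose points encode strings of digits, and it produces a function whose sign is determined by the last digit.

\subsection{Table lookups}
\label{sec:lookup}

Let $T\subset\R$ be finite. A function on $T$ is available after layer $l$ if it is the restriction of an element of $H_l$. An integer-valued function $\mu$ on $T$ is readable after layer $l$ if some available function $u$ satisfies $u(t)<u(t')$ whenever $\mu(t)<\mu(t')$. A readable function can serve as the index of a table.

\begin{lemma}[Lookup]\label{lem:lookup}
Suppose that, after layer $l$, the function $\mu$ is readable and takes at most $M$ values, and that $\phi_m$ is available for each value $m$. Then $2M$ units with pre-activations in $H_l$ make $t\mapsto\phi_{\mu(t)}(t)$ available after layer $l+1$.
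\end{lemma}

\begin{proof}
Let $m_1<m_2<\cdots$ be the values of $\mu$. Choose $c_j$ so that, on $T$, the function $u-c_j$ is positive where $\mu\ge m_j$ and negative elsewhere. For an available $\phi$ and a sufficiently large $\kappa$,
\begin{equation*}
\bigl(\kappa(u-c_j)+\phi\bigr)_+-\bigl(\kappa(u-c_j)\bigr)_+=\phi\,\mathbf 1[\mu\ge m_j]\qquad\text{on }T.
\end{equation*}
Take $\phi=\phi_{m_j}-\phi_{m_{j-1}}$, with $\phi_{m_0}=0$, and sum over $j$.
\end{proof}

A table indexed by several digits has the product of their ranges as its size. When the entries depend polynomially on the digits, the following classical identity replaces it by a few much smaller tables.

\begin{lemma}[Ridge decomposition]\label{lem:ridge}
Every polynomial $\Psi(s,v,e)$ of total degree less than $D$ in $s,v\in\R$ and $e\in\R^m$ can be written as $\sum_\lambda\psi_\lambda\bigl(s,v+\langle\lambda,e\rangle\bigr)$. Here the $\psi_\lambda$ are polynomials of degree less than $D$, and $\lambda$ ranges over the $\binom{m+D-1}{m}$ vectors of $m$ non-negative integers with sum less than $D$.
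\end{lemma}

\begin{proof}
It suffices to show that, for each $j<D$, the powers $(v+\langle\lambda,e\rangle)^j$ span the forms of degree $j$ in $(v,e)$. Apply to $(v+\langle\lambda,e\rangle)^j$ a linear functional that annihilates these powers. The result is a polynomial in $\lambda$ of degree at most $j$, all of whose forward differences of order less than $D$ vanish at the origin. It is therefore zero. Its coefficients are nonzero multiples of the values of the functional on the monomials, so the functional is zero.
\end{proof}

\subsection{Polynomials on the vertices of a cube}
\label{sec:cube}

The next lemma is the source of the gain. It places a copy of a given polynomial in each of $m2^{m-1}$ windows, using a table of only $2^m$ polynomials whose degree does not depend on $m$. We say that an integer $v$ has bit $a$ if $2^a$ occurs in its binary expansion.

\begin{lemma}[One window for each edge]\label{lem:cube}
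Let $G$ be a polynomial of degree less than $d$, let $m\ge1$ be an integer, and let $A,\Xi,\varepsilon>0$. For every sufficiently small $\eta>0$, there are polynomials $R_v$, $0\le v<2^m$, of degree less than $d^2$ such that
\begin{equation}
\bigl|R_v(a+\eta\xi)-R_{v-2^a}(a+\eta\xi)-G(\xi-Av)\bigr|\le\varepsilon
\label{eq:cube}
\end{equation}
whenever $v$ has bit $a$ and $|\xi|\le\Xi$.
\end{lemma}

\begin{proof}
Let $U(v)\subseteq\{0,\dots,m-1\}$ be the set of bits of $v$. For fixed $a$, expand the polynomial $G\bigl(\xi-A2^a-A\sum_{i\ne a}2^i\omega_i\bigr)$ in the variables $\omega_i\in\{0,1\}$ and reduce it by $\omega_i^2=\omega_i$. Each monomial contains at most $d-1$ of these variables. For $S\ni a$, let $G_{a,S}(\xi)$ be the coefficient of $\prod_{i\in S\setminus\{a\}}\omega_i$. It has degree less than $d$, it vanishes if $|S|>d$, and
\begin{equation}
G(\xi-Av)=\sum_{S:\;a\in S\subseteq U(v)}G_{a,S}(\xi)\qquad\text{whenever }a\in U(v).
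\label{eq:expand}
\end{equation}

For $1\le|S|\le d$, Hermite interpolation gives a polynomial $Q_S(s)$ of degree less than $d|S|\le d^2$ whose Taylor polynomial of order $d-1$ at each point $a\in S$ is $G_{a,S}\bigl((s-a)/\eta\bigr)$. Put $Q_S=0$ for all other $S$. The nodes do not depend on $\eta$, and the prescribed derivatives are $O(\eta^{1-d})$ as $\eta\to0$, so the coefficients of $Q_S$ are $O(\eta^{1-d})$. The Taylor remainder at $a+\eta\xi$ contains the factor $(\eta\xi)^d$. Hence
\begin{equation*}
Q_S(a+\eta\xi)=G_{a,S}(\xi)+O(\eta)\qquad\text{for }a\in S,\ |\xi|\le\Xi .
\end{equation*}
Let $R_v=\sum_{S\subseteq U(v)}Q_S$. Then $R_v-R_{v-2^a}$ is the sum of the $Q_S$ with $a\in S\subseteq U(v)$, and \eqref{eq:expand} shows that the left side of \eqref{eq:cube} is $O(\eta)$.
\end{proof}

\subsection{A chain with many sign changes}
\label{sec:construction}

One layer can distinguish only about $w$ values of an index. We let it return, for each value, a polynomial with $r$ zeros, whose value gives the distance to the nearby zero. The next layer can then read the next digit without waiting to learn which of the $r$ zeros is nearby, and this gains the factor $r$. Evaluating these polynomials requires the powers of a local coordinate. Such powers are costly, so they are recomputed only on a coarser grid, in each cell of which many positions $a$ remain possible. Lemma~\ref{lem:cube} allows one table to serve all these positions.

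\begin{theorem}[A gain of order $r$ in every layer]\label{thm:wide}
Let $r\ge1$ be an integer, $D=4r^2$, $w\ge2^{64r^5}$ and $k\ge D$. There is a chain of width $w$ and depth $k$, fixed after its first $D-1$ layers, in which some $g\in H_k$ has at least
\begin{equation}
\Bigl(\frac{w}{256}\Bigr)^{D}\Bigl(\frac{rw}{48}\Bigr)^{k-D}
\label{eq:count}
\end{equation}
sign changes.
\end{theorem}

\begin{proof}
Put $P=D^2$ and $A=rP=16r^5$. Let $V$ be the largest power of two with $12PV\le w$, and let $V_0=\lfloor2^{-5D}w\rfloor$, $b=\lfloor\sqrt{w/5}\rfloor$ and $B=b^2$. The assumption on $w$ gives
\begin{equation}
V>\frac{w}{24P}\ge2^A\ge DA,\qquad V_0\ge2^{-5D-1}w\ge Db,\qquad B\ge\frac w6,\qquad 4B+3D\le w .
\label{eq:sizes}
\end{equation}
Units that are not used below receive the pre-activation zero.

\emph{The set $T$.} Consider the strings of non-negative integers
\begin{equation*}
(e_1,\dots,e_{D-1},\;v_D,a_D,\;v_{D+1},a_{D+1},\;\dots,\;v_{k+1},a_{k+1})
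\end{equation*}
subject to the following conditions. We require $e_l<B$ for $l<D$, $v_D<V_0$, and $a_l<A$ for $D\le l\le k$. For $D<l\le k$, we require that $v_l<V$ and that $v_l$ has bit $a_{l-1}$, which leaves $V/2$ choices because $V\ge2^A$. Finally, $v_{k+1}=0$ and $a_{k+1}\in\{0,1\}$. Given scales $0<\eta_l\le1/(8DA^2V)$, to be chosen below, put $\xi_{k+1}=a_{k+1}$ and define in descending order
\begin{equation}
\begin{aligned}
s_l&=a_l+\eta_l\xi_{l+1},&\xi_l&=Av_l+s_l&&(k\ge l\ge D),\\
\tau_{D-1}&=\xi_D/(AV_0),\qquad&\tau_{l-1}&=(e_l+\tau_l)/B\qquad&&(D>l\ge1).
\end{aligned}
\label{eq:coords}
\end{equation}
By descending induction,
\begin{equation}
0\le\xi_{l+1}<AV,\qquad0\le s_l-a_l\le\frac1{8DA}\qquad(D\le l\le k),
\label{eq:small}
\end{equation}
and $0\le\tau_l<1$ for all $l<D$. Let $T$ be the set of the numbers $t=\tau_0$. Each of $B\tau_{l-1}$, $\xi_l/A$ and $s_l$ is a digit plus a remainder in $[0,1)$. Hence $t$ is strictly increasing in the lexicographic order of the strings, and all digits and coordinates are functions on $T$.

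We shall build the chain so that, for $D\le l\le k$, the following holds after layer $l$.
\begin{itemize}
\item[$(\mathrm I_l)$] The powers $s_l^j$ with $j<D$ are available, and so are two functions $u_l^0,u_l^1$ with
\begin{equation*}
\bigl|u_l^\iota-(\xi_{l+1}-\iota A2^{a_l})\bigr|\le\tfrac18\quad\text{on }T,\qquad\iota\in\{0,1\}.
\end{equation*}
\end{itemize}

\emph{The scales.} We choose $\eta_k,\eta_{k-1},\dots,\eta_D$ in this order. For $0\le z<P$ and $\iota\in\{0,1\}$, let $G^\iota_{l,z}$ be the polynomial of degree less than $2r$ that has value $-\iota A2^a$ and derivative $1/\eta_l$ at each of the $r$ integers $a$ with $rz\le a<rz+r$. It depends on no scale other than $\eta_l$, and its coefficients are $O(1/\eta_l)$. By Taylor's formula, for sufficiently small $\eta_l$,
\begin{equation}
\bigl|G^\iota_{l,z}(a+\eta_l\xi)-(\xi-\iota A2^a)\bigr|\le\tfrac1{16}
\qquad\text{for }rz\le a<rz+r,\ |\xi|\le AV .
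\label{eq:G}
\end{equation}
If $l<k$, we also take $\eta_l$ so small that Lemma~\ref{lem:cube} applies with $\eta=\eta_l$, $d=2r$, $2^m=V$, $\Xi=AV$ and $\varepsilon=1/16$ to each of the $2P$ polynomials $G^\iota_{l+1,z}$, which are already determined. Call the resulting polynomials $R^\iota_{l+1,z,v}$. Their degree is less than $4r^2=D$. The set $T$ is now determined.

\emph{The layers $1,\dots,D-1$.} Write $e_l=be_l'+e_l''$ with $0\le e_l',e_l''<b$. We arrange that $t,\dots,t^l$ and all $e_i',e_i''$ with $i\le l$ are available after layer $l$. Before that layer, $\tau_{l-1}$ is available, as an affine function of $t$ and the earlier digits, so $e_l=\lfloor B\tau_{l-1}\rfloor$ is readable. Two lookups with constant entries give $e_l'$ and $e_l''$ and use $4B$ units. The earlier digits and the powers $t,\dots,t^l$ are non-negative on $T$ and are restrictions of elements of $E_{l-1}$, so each needs one unit. The total is at most $4B+3D\le w$.

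\emph{The layer $D$.} The function $\xi_D=AV_0\tau_{D-1}$ is available, so $\lfloor\xi_D\rfloor=Av_D+a_D$ is readable. This index takes $AV_0$ values and determines $a_D$. Two lookups, with $4AV_0$ units in all, give the exact functions
\begin{equation*}
u_D^\iota=\bigl(\xi_D-\lfloor\xi_D\rfloor\bigr)/\eta_D-\iota A2^{a_D}=\xi_{D+1}-\iota A2^{a_D}.
\end{equation*}
Next, let $e\in\{0,\dots,b-1\}^{2D-2}$ collect the digits $e_i',e_i''$. The function $s_D=\xi_D-Av_D$ is affine in $(t,v_D,e)$. By Lemma~\ref{lem:ridge}, each $s_D^j$ with $j<D$ is a sum of at most $8^D$ terms $\psi_\lambda(t,v_D+\langle\lambda,e\rangle)$. The index $v_D+\langle\lambda,e\rangle$ is the integer part of the available function $\xi_D/A+\langle\lambda,e\rangle$, and it takes at most $V_0+Db\le2V_0$ values. For each value, the term is a polynomial in $t$ of degree less than $D$, which is available. Each term is therefore one lookup with at most $4V_0$ units. The layer uses at most $4(A+D8^D)V_0\le2^{5D}V_0\le w$ units, and $(\mathrm I_D)$ holds.

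\emph{The layers $D+1,\dots,k$.} Assume $(\mathrm I_{l-1})$, and abbreviate $s=s_{l-1}$, $a=a_{l-1}$, $v=v_l$ and $z=\lfloor a_l/r\rfloor$. Define
\begin{equation}
u_l^\iota=R^\iota_{l,z,v}(s)-R^\iota_{l,z,v-2^a}(s).
\label{eq:step}
\end{equation}
We have $s=a+\eta_{l-1}\xi_l$ and $\xi_l-Av=s_l$, and $v$ has bit $a$. By \eqref{eq:cube}, $u_l^\iota$ is within $1/16$ of $G^\iota_{l,z}(s_l)$, which by \eqref{eq:G} is within $1/16$ of $\xi_{l+1}-\iota A2^{a_l}$. This is the inequality in $(\mathrm I_l)$.

To make \eqref{eq:step} available, use the two indices $\mu^\iota=P(v-\iota2^a)+z$, which lie in $[0,PV)$. Since $A=rP$,
\begin{equation*}
\xi_l-\iota A2^a=r\mu^\iota+(a_l-rz)+(s_l-a_l),\qquad0\le a_l-rz\le r-1 .
\end{equation*}
By $(\mathrm I_{l-1})$ and \eqref{eq:small}, we get $r\mu^\iota-\frac18\le u_{l-1}^\iota\le r\mu^\iota+r-\frac34$, so both indices are readable. The index $\mu^0$ determines $(z,v)$, the index $\mu^1$ determines $(z,v-2^a)$, and every polynomial in $s$ of degree less than $D$ is available. Each term of \eqref{eq:step} is therefore one lookup, and $u_l^0,u_l^1$ together need at most $8PV$ units.

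It remains to compute the powers of $s_l=(s-a)/\eta_{l-1}-Av$. By Lemma~\ref{lem:ridge} with $m=1$, each $s_l^j$ with $j<D$ is a sum of $D$ terms $\psi_\lambda(s,v+\lambda a)$, with $0\le\lambda<D$. The index $v+\lambda a$ takes at most $V+DA\le2V$ values. It is readable from the available function $u_{l-1}^0+\lambda As$, because
\begin{equation*}
u_{l-1}^0+\lambda As-A(v+\lambda a)=(u_{l-1}^0-\xi_l)+s_l+\lambda A(s-a)\in\bigl[-\tfrac18,\,A-\tfrac58\bigr]
\end{equation*}
by \eqref{eq:small}. These $D^2=P$ lookups use at most $4PV$ units and give the powers exactly. The layer has at most $12PV\le w$ units, and $(\mathrm I_l)$ holds. The layers $D,\dots,k$ consist of lookups alone, so they are fixed.

\emph{The count.} Let $g\in H_k$ agree with $u_k^0-\frac12$ on $T$. By $(\mathrm I_k)$, it is negative where $a_{k+1}=0$ and positive where $a_{k+1}=1$. The last digit alternates along $T$, so $g$ has $|T|-1$ sign changes, and
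\begin{equation*}
|T|-1\ge\frac{|T|}2=B^{D-1}V_0A\Bigl(\frac{VA}2\Bigr)^{k-D}.
\end{equation*}
By \eqref{eq:sizes}, $VA/2\ge rw/48$ and $B^{D-1}V_0A\ge(w/6)^{D-1}2^{-5D}w\ge(w/256)^D$, which gives \eqref{eq:count}.
\end{proof}

The approximate functions $u_l^\iota$ are used by later layers only to read indices, while the powers of $s_l$ are exact. This is why the errors do not accumulate with the depth.

\begin{corollary}[Kinks and basins in wide networks]\label{cor:main}
Let the $n$ inputs be distinct, let $w,L\ge2$, and suppose that $M=\min\{\sqrt{L/\log L},\,(\log w)^{1/5}\}\ge3$. On a nonempty open set of lines, $f$ has at least $n(2^{-13}wM)^L$ kinks and at least $(2^{-13}wM)^L$ basins.
\end{corollary}

\begin{proof}
Let $r=\lfloor M/3\rfloor\ge M/6$. Then $64r^5\le\frac{64}{243}\log w\le\log(w-1)$ and $4r^2+1\le L/\log L\le L$. Theorem~\ref{thm:wide}, with width $w-1$ and depth $L-1$, gives a function with $Z\ge(w/512)^{L-1}r^{L-1-4r^2}$ sign changes. Since $r^{4r^2+1}\le L^{L/\log L}=2^L$,
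\begin{equation*}
wZ\ge\Bigl\lfloor\frac{w-1}2\Bigr\rfloor Z\ge\Bigl(\frac{wr}{1024}\Bigr)^L\ge(2^{-13}wM)^L ,
\end{equation*}
and Proposition~\ref{prop:transfer} applies.
\end{proof}

\begin{remark}[Curves in input space]\label{rem:curve}
The moving layers in Theorem~\ref{thm:wide} serve only to produce the powers of $t$. If the input is $(t,t^2,\dots,t^{D-1})$, these powers can be carried forward instead, within the same budget of $4B+3D$ units, and the whole network is fixed. Its output is a polynomial of degree less than $D$ on each interval of constant activation pattern. Along this curve, the number of such intervals is therefore at least the quantity \eqref{eq:count} divided by $D$. A polynomial curve of bounded degree thus need not behave like a line, or like a polygon with a bounded number of sides, at any depth.
\end{remark}

\section{Narrow networks}
\label{sec:narrow}

In a narrow network, the polynomials that occur within a few consecutive layers have high degree but span a space of low dimension. We use two standard facts. The Wronskian of linearly independent polynomials is a nonzero polynomial. Moreover, if none of the Wronskians $W(\phi_1,\dots,\phi_i)$, $1\le i\le d$, of smooth functions $\phi_1,\dots,\phi_d$ has a zero on an interval, then every nontrivial linear combination of these functions has at most $d-1$ zeros there \cite[Lemma~5 and Theorem~7]{kpt}.

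\begin{theorem}[No factorial in narrow networks]\label{thm:narrow}
For all $w\ge1$ and $L\ge2$, we have $N(w,L)\le n\,(2^{19}w^2\log L)^L$.
\end{theorem}

\begin{proof}
For $w\ge L$, this follows from Proposition~\ref{prop:degree}, so let $w<L$. It suffices to bound $p_L$ for the chain of one sample. Put $m=\lceil\log L\rceil\le L$ and $\nu=(m+1)(w+1)$. Let $1\le h\le m$ and $k+h\le L$, and fix a component $I$ left by a cut of depth $k$. On $I$, the space
\begin{equation*}
U=H_k+tH_k+\dots+t^hH_k
\end{equation*}
consists of polynomials of degree at most $L+1$, and its dimension is at most $\nu$. Choose a basis of $U$. The Wronskians of its initial segments are at most $\nu$ nonzero polynomials of degree at most $\nu(L+1)$. Their zeros divide $I$ into at most $\nu^2(L+1)+1\le2\nu^2L$ intervals, on each of which every nonzero element of $U$ has at most $\nu-1$ zeros.

Refine these intervals through the layers $k+1,\dots,k+h$. On a subinterval on which the earlier units keep their activations, each pre-activation of the current layer agrees with an element of $U$, because each layer introduces at most one factor $t$. Each layer therefore multiplies the number of intervals by at most $1+w(\nu-1)\le w\nu$. Hence $p_{k+h}\le2\nu^2L(w\nu)^hp_k$, and dividing the network into blocks of at most $m$ layers gives
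\begin{equation*}
p_L\le(2\nu^2L)^{\lceil L/m\rceil}(w\nu)^L .
\end{equation*}
Since $\nu\le2L^2$, we have $2\nu^2L\le8L^5\le L^8\le2^{8m}$. With $\lceil L/m\rceil\le2L/m$, the first factor is at most $2^{16L}$. Finally, $w\nu\le6w^2\log L$.
\end{proof}

The full degree is paid for once in every $\log L$ layers, where it costs only a constant factor per layer. For $w=L^{o(1)}$, the number of kinks is thus at most $nL^{o(L)}$.

\section{Discussion and conclusion}
\label{sec:discussion}

The finiteness statement of \cite{gerek} can be made quantitative, but it cannot be improved to the bound that holds for lines in input space, or to any bound $n(Cw)^L$. Two moving layers already double the growth factor per layer. In sufficiently wide networks, $d$ moving layers raise it by a factor of order at least $\sqrt d$ and at most $d$, and letting $d$ grow with the depth produces a power of $L!$. The lower bounds hold for every training set with distinct inputs, on open sets of lines, and for basins as well as kinks. A theorem that a slice has few basins must therefore use more about the line than genericity.

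These are worst-case statements. The weights in Theorem~\ref{thm:wide} range over many orders of magnitude, the open sets may be very small, and the widths at which the theorem improves on the conic example are far beyond practical sizes. We make no claim about trained or randomly initialized networks, for which the number of regions in input space is already far below its maximum \cite{hanin}.

Two gaps remain. For wide networks, we have located the exponent of the factorial only between $1/2$ and $1$. The value $1/2$ comes from the degree $d^2$ in Lemma~\ref{lem:cube}. We also do not know the width at which a power of the factorial first appears. By \eqref{eq:main}, a width of $2^{L^\varepsilon}$ suffices for every $\varepsilon>0$, and a width of $L^{o(1)}$ does not.

\end{document}
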